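# An Elementary Proof of Consistency for Kernel Support Estimators

Claude

*Autonomous unpublished manuscript*

Rudi, De Vito, Verri and Odone proved that spectral filtering of the empirical kernel covariance yields a set estimator that converges almost surely to the support, in the Hausdorff distance. We give a short proof of their theorem under the original hypotheses. It rests on two deterministic bounds for the reconstruction error, and it never compares the empirical decision function with a population one. For Kernel PCA and the three standard filters, the same argument shows that the regularization parameter may diverge at any speed.

**Keywords: support estimation, Kernel PCA, separating kernels, spectral filters, Hausdorff distance**

## 1. INTRODUCTION

Support estimation asks for the set on which a probability distribution lives, given only an independent sample. Devroye and Wise [1] answer by placing a small ball around each observation. Hoffmann [2] instead accepts a point when Kernel Principal Component Analysis (KPCA) reconstructs it well in a feature space.

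De Vito et al. [3, 4] identified the property of the kernel that makes the second approach work, the *separating condition*, and proved consistency for a family of non-centered spectral estimators. Rudi et al. [5] treated the centered estimators, which include Hoffmann's. Their main result, Theorem 3 of [5], is the theorem we reprove.

Section 2 lists the hypotheses and section 3 defines the estimator. The whole proof consists of sections 4.1 and 4.2, together with a classical strong law proved in the Appendix. Sections 4.3 and 4.4 contain by-products, on which the proof does not depend.

### 1.1. Idea of the Proof and Earlier Work

The estimator is the set where a residual $\widehat F_n(x)$ has norm at most $\widehat\tau_n$, the largest such norm on the training set.

The proof in [5] has three stages.

1. Three auxiliary lemmas identify the support with the zero set of a population function $F$, built from the null space of the covariance operator.
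2. The residual $\widehat F_n$ is shown to converge to $F$ uniformly on the input space. This uses the operator inequality $\|r(A)-r(B)\|_2\le \mathrm{Lip}(r)\|A-B\|_2$, convergence of the filtered population operator on compact sets, and a strong law with a rate.
3. A subsequence argument and the convergence of nearest neighbors give convergence of the sets.

The non-centered theorem of [4] also passes through a population function and uniform convergence to it. We know of no earlier proof, for this class of filters, that takes another route.

We replace the first two stages with two observations about a fixed sample.

- The reconstruction of any point is a linear combination of the training features. Hence the residual is at least the distance to the span of the support's features, which is positive off the support.
- In every direction, the mean square of the training residuals is at most a number $\widehat b_n$ read off the empirical eigenvalues. When $\widehat b_n$ is small, so is the residual at any point that has a fixed fraction of the sample nearby.

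It remains to check that $\widehat b_n\to0$, which involves the filter only as a function of a real variable. One finite cover of the support then finishes the proof.

Several ingredients have precedents. The separating condition, the distance to the span of the support and the choice of threshold come from [3, 4]. Quantities like $\widehat b_n$ are standard in inverse problems [6]. Rudi et al. [7] use them for non-centered KPCA, and already observe that truncation is statistically unnecessary; see also [8]. The application to Hausdorff convergence in [7] assumes polynomial eigenvalue decay and uniformly bounded eigenfunctions.

The closest relative of our second observation is Theorem 3.1 of Lederer et al. [9]. It bounds the posterior variance of a Gaussian process, which is a non-centered Tikhonov decision function, by counting the observations in a ball. Pauwels et al. [10] use localization to a ball for regularized Christoffel functions. Our contribution is a bound of this kind for every filter, and the resulting direct proof.

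## 2. MATHEMATICAL ASSUMPTIONS

The hypotheses below are those of [5], with the same labels. The input space $(\mathcal D,\mathrm d)$ is a compact metric space, and $B(x,\epsilon)$ is the open ball of center $x$ and radius $\epsilon$. For non-empty compact sets,

$$\mathrm d_H(A,A')=\max\Big\{\sup_{x\in A}\mathrm d(x,A'),\ \sup_{x\in A'}\mathrm d(x,A)\Big\}.$$

### 2.1. Statistical Model

The observations $X_1,X_2,\dots$ are independent, with a common Borel law $P$ on $\mathcal D$. The support $C$ is the smallest closed set of probability one. Thus almost surely all the $X_i$ lie in $C$, and every open ball centered in $C$ has positive probability. Observations are always counted with multiplicity.

### 2.2. Separating Feature Maps

**Assumption 1.** *The map $\Phi$ from $\mathcal D$ to a real Hilbert space $\mathcal H$ satisfies:*

*(H1) the span of $\Phi(\mathcal D)$ is dense in $\mathcal H$;*

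*(H2) $\Phi$ is continuous;*

*(H3) $\Phi$ is injective, and $\Phi(A)=\Phi(\mathcal D)\cap\overline{\mathrm{span}}\,\Phi(A)$ for every closed $A\subset\mathcal D$.*

In particular, $\mathcal H$ is separable. Put

$$R=\max_{x\in\mathcal D}\|\Phi(x)\|^2,\qquad \omega(\epsilon)=\sup_{\mathrm d(x,w)<\epsilon}\|\Phi(x)-\Phi(w)\|.$$

By uniform continuity, $\omega(\epsilon)\to0$ as $\epsilon\to0$.

Let $\mathcal H_C=\overline{\mathrm{span}}\,\Phi(C)$ and $\rho(x)=\mathrm{dist}(\Phi(x),\mathcal H_C)$. The function $\rho$ is continuous, and (H3) gives

$$\rho(x)>0\qquad\text{for all }x\notin C. \tag{1}$$

This is our only use of (H3).

### 2.3. Filter Functions

**Assumption 2.** *The functions $r_m:[0,R]\to[0,1]$, $m\in\mathbb N$, satisfy:*

*(H4) $r_m(0)=0$;*

*(H5) $r_m(\sigma)\to1$ as $m\to\infty$, for each $\sigma>0$;*

*(H6) $r_m$ is Lipschitz with constant $L_m$.*

No monotonicity in $m$ or in $\sigma$ is assumed.

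### 2.4. Covariance Operators

We write $f\otimes f$ for the operator $g\mapsto\langle g,f\rangle f$. The operator norm $\|\cdot\|_\infty$ is dominated by the Hilbert–Schmidt norm $\|\cdot\|_2$. Let $\mu=\mathbb E[\Phi(X_1)]$ and $\widehat\mu_n=\frac1n\sum_{i=1}^n\Phi(X_i)$, and set

$$T^c=\mathbb E\big[(\Phi(X_1)-\mu)\otimes(\Phi(X_1)-\mu)\big],$$

$$\widehat T^c_n=\frac1n\sum_{i=1}^n(\Phi(X_i)-\widehat\mu_n)\otimes(\Phi(X_i)-\widehat\mu_n)=\sum_{j=1}^{\ell}\widehat\sigma_j\,\widehat f_j\otimes\widehat f_j .$$

Here $\widehat\sigma_1\ge\dots\ge\widehat\sigma_\ell>0$ and the $\widehat f_j$ are orthonormal. Both operators are positive with trace at most $R$, so they are compact with spectrum in $[0,R]$. Each $\widehat f_j$ lies in the range of $\widehat T_n^c$, and is therefore a linear combination of $\Phi(X_1),\dots,\Phi(X_n)$.

## 3. THE ESTIMATOR

Given the regularization parameter $m_n$, let

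$$A_n=I-r_{m_n}(\widehat T^c_n)=I-\sum_{j=1}^{\ell}r_{m_n}(\widehat\sigma_j)\,\widehat f_j\otimes\widehat f_j, \tag{2}$$

where the second equality uses (H4). Since the filter takes values in $[0,1]$, we have $\|A_n\|_\infty\le1$. The residual, the threshold and the set estimator are

$$\widehat F_n(x)=A_n(\Phi(x)-\widehat\mu_n),\qquad \widehat\tau_n=\max_{1\le i\le n}\|\widehat F_n(X_i)\|,$$

$$\widehat C_n=\big\{x\in\mathcal D\mid\|\widehat F_n(x)\|\le\widehat\tau_n\big\}.$$

The set $\widehat C_n$ is compact and contains $X_1,\dots,X_n$. We measure the variance that the filter discards by

$$\widehat b_n=\max_{1\le j\le\ell}\ \widehat\sigma_j\big(1-r_{m_n}(\widehat\sigma_j)\big),$$

with $\widehat b_n=0$ if $\ell=0$.

## 4. MAIN RESULTS

### 4.1. Two Bounds for the Residual

The first lemma involves no probability.

**Lemma 1.** *Let $X_1,\dots,X_n\in C$ and $x\in\mathcal D$. Then*

$$\|\widehat F_n(x)\|\ge\rho(x). \tag{3}$$

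*If $B(x,\epsilon)$ contains at least $pn$ of these observations, with $p>0$, then*

$$\|\widehat F_n(x)\|\le\omega(\epsilon)+\sqrt{\widehat b_n/p}. \tag{4}$$

*Proof:* By (2), the vector $\Phi(x)-\widehat F_n(x)$ is $\widehat\mu_n$ plus a linear combination of the $\widehat f_j$. It therefore lies in $\mathcal H_C$, which proves (3).

For any unit vector $u\in\mathcal H$,

$$\frac1n\sum_{i=1}^n\langle\widehat F_n(X_i),u\rangle^2=\langle\widehat T_n^cA_nu,A_nu\rangle=\sum_{j=1}^\ell\widehat\sigma_j\big(1-r_{m_n}(\widehat\sigma_j)\big)^2\langle\widehat f_j,u\rangle^2\le\widehat b_n .$$

Hence some $X_i\in B(x,\epsilon)$ satisfies $\langle\widehat F_n(X_i),u\rangle^2\le\widehat b_n/p$. For this observation,

$$\langle\widehat F_n(x),u\rangle=\langle A_n(\Phi(x)-\Phi(X_i)),u\rangle+\langle\widehat F_n(X_i),u\rangle\le\omega(\epsilon)+\sqrt{\widehat b_n/p}.$$

Taking the supremum over $u$ proves (4). ∎

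### 4.2. Consistency

As in [5], the parameter is required to satisfy, for some $\kappa>0$,

$$m_n\to\infty,\qquad L_{m_n}\le\kappa\frac{\sqrt n}{\ln n}\quad(n\ge2). \tag{5}$$

**Lemma 2.** *Under (5), $\widehat b_n\to0$ almost surely.*

*Proof:* Let $\Sigma$ be the spectrum of $T^c$ and let $\delta_n=\|\widehat T_n^c-T^c\|_\infty$. Expanding $\widehat f_j$ in an eigenbasis of $T^c$ gives the classical eigenvalue bound [11]

$$\mathrm{dist}(\widehat\sigma_j,\Sigma)\le\|(T^c-\widehat\sigma_jI)\widehat f_j\|=\|(T^c-\widehat T_n^c)\widehat f_j\|\le\delta_n .$$

The function $\sigma\mapsto\sigma(1-r_m(\sigma))$ is Lipschitz on $[0,R]$ with constant $1+RL_m$. Therefore

$$\widehat b_n\le\sup_{\sigma\in\Sigma}\sigma\big(1-r_{m_n}(\sigma)\big)+(1+RL_{m_n})\,\delta_n .$$

For any $\epsilon>0$, the points $\sigma\le\epsilon$ contribute at most $\epsilon$ to the supremum. Only finitely many points of $\Sigma$ exceed $\epsilon$, and (H5) applies to each of them. So the supremum tends to zero.

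The last term tends to zero almost surely by (5), since $\delta_n=o(\ln n/\sqrt n)$ by the strong law in the Appendix. ∎

**Theorem 1** (Theorem 3 of Rudi et al. [5]). *Under Assumptions 1 and 2 and condition (5), for every distribution $P$, almost surely*

$$\lim_{n\to\infty}\widehat\tau_n=0\qquad\text{and}\qquad\lim_{n\to\infty}\mathrm d_H(\widehat C_n,C)=0 .$$

*Proof:* For each $\epsilon\in\{1,\frac12,\frac13,\dots\}$, cover $C$ by finitely many balls of radius $\epsilon/2$ centered in $C$. Let $p_\epsilon>0$ be half the smallest of their probabilities. Every ball $B(x,\epsilon)$ with $x\in C$ contains a ball of the cover. By the strong law of large numbers, almost surely, for each such $\epsilon$ and all sufficiently large $n$,

$$\text{every }B(x,\epsilon)\text{ with }x\in C\text{ contains at least }p_\epsilon n\text{ of }X_1,\dots,X_n. \tag{6}$$

Fix an outcome for which this holds, all the $X_i$ lie in $C$, and $\widehat b_n\to0$. By Lemma 2, these outcomes have probability one.

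By (4) and (6), $\limsup_n\sup_{x\in C}\|\widehat F_n(x)\|\le\omega(\epsilon)$. Letting $\epsilon\to0$ gives

$$\widehat\tau_n\le\sup_{x\in C}\|\widehat F_n(x)\|\longrightarrow0. \tag{7}$$

Now fix $\epsilon$ again. Since $\widehat C_n$ contains the observations, (6) shows that every point of $C$ is within $\epsilon$ of $\widehat C_n$ for large $n$.

Conversely, by (1), the continuous function $\rho$ is bounded below by some $c>0$ on the compact set $\{x\in\mathcal D\mid\mathrm d(x,C)\ge\epsilon\}$. As soon as $\widehat\tau_n<c$, this set is disjoint from $\widehat C_n$ by (3). Hence $\mathrm d_H(\widehat C_n,C)\le\epsilon$ for all large $n$. ∎

### 4.3. The Role of the Growth Condition

Lemma 1 holds for any coefficients in $[0,1]$ in place of the numbers $r_{m_n}(\widehat\sigma_j)$. The proof of Theorem 1 then needs only $\widehat b_n\to0$. For the filters used in practice this limit is immediate, so Lemma 2 and the Appendix can be skipped.

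**Corollary 1.** *Under Assumption 1, the conclusions of Theorem 1 hold for the Tikhonov, soft cut-off and Landweber filters and for KPCA whenever $m_n\to\infty$ almost surely. The parameter $m_n$ may depend on the data.*

*Proof:* We check that $\widehat b_n\le R/m$ in each case, where $m=m_n$. Write $t=\sigma/R$.

- Tikhonov: $r_m=mt/(1+mt)$, so $t(1-r_m)=t/(1+mt)\le1/m$.
- Soft cut-off: $r_m=\min\{1,mt\}$, so $t(1-r_m)$ is at most $t$ and vanishes for $t\ge1/m$.
- Landweber: $r_m=1-(1-t)^{m+1}$, so $t(1-r_m)\le te^{-mt}\le1/m$.
- KPCA: the coefficient in (2) is $1$ for $j\le m$ and $0$ otherwise. If $\ell\le m$, then $\widehat b_n=0$. Otherwise $\widehat b_n=\widehat\sigma_{m+1}\le R/(m+1)$, because the eigenvalues sum to at most $R$. ∎

In [5], the admissible choice of $m_n$ for KPCA depends on the spectral gaps of $T^c$, and hence on $P$. Corollary 1 removes this dependence, so centered KPCA is universally strongly consistent.

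For arbitrary filters, however, the second condition in (5) cannot simply be deleted.

**Example 1.** Let $\mathcal D=\{0,1,2\}$, with

$$\Phi(0)=(1,0,0),\qquad\Phi(1)=(0,1,0),\qquad\Phi(2)=(\tfrac12,\tfrac12,\tfrac12).$$

These vectors form a basis of $\mathbb R^3$, so Assumption 1 holds, and $R=1$. Let $P(\{1\})=q$ and $P(\{0\})=1-q$, where $s=2q(1-q)$ is irrational. Define

$$N_m=\{0\}\cup\{t\in m^{-2}\mathbb Z\mid|t-s|\le m^{-1/4}\},\qquad r_m(\sigma)=\min\Big\{1,\frac{\mathrm{dist}(\sigma,N_m)}{\mathrm{dist}(s,N_m)}\Big\}.$$

The denominator lies in $(0,m^{-2}]$. We have $r_m(s)=1$, and for $\sigma\notin\{0,s\}$ the numerator has a positive limit. Thus Assumption 2 holds.

Take $m_n=n$, and let $\widehat q$ be the observed frequency of the point $1$. The only possible non-zero eigenvalue of $\widehat T^c_n$ is $2\widehat q(1-\widehat q)\in n^{-2}\mathbb Z$. By (8) below, almost surely it belongs to $N_n$ for large $n$, and then $A_n=I$. With $h=|\widehat q-\frac12|$, for large $n$,

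$$\|\widehat F_n(2)\|^2=2h^2+\tfrac14<2(h+\tfrac12)^2=\widehat\tau_n^2 .$$

So $\widehat C_n$ eventually contains the point $2$, which is not in $C$.

### 4.4. Spectral Characterization

The two intermediate theorems of [5], which we bypassed, can now be recovered. Let $Q^c$ be the orthogonal projection onto $\ker T^c$, and put $F(x)=Q^c(\Phi(x)-\mu)$.

**Corollary 2** (Theorems 1 and 2 of [5]). *Under (H1), (H2), Assumption 2 and (5), almost surely $\widehat F_n\to F$ uniformly on $\mathcal D$. Under Assumption 1, $C=\{x\in\mathcal D\mid F(x)=0\}$.*

*Proof:* Fix $w\in C$ and let $W=\overline{\mathrm{span}}\{\Phi(x)-\Phi(w)\mid x\in C\}$. The variance $\langle T^cf,f\rangle$ vanishes exactly when the continuous function $\langle f,\Phi(\cdot)\rangle$ is constant on $C$. Hence $\ker T^c=W^\perp$.

Since $\mu-\Phi(w)\in W$, we have $F(x)=Q^c(\Phi(x)-\Phi(w))$, which vanishes on $C$. Conversely, $F(x)=0$ implies $\Phi(x)\in\Phi(w)+W\subset\mathcal H_C$, and then (H3) gives $x\in C$.

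The limit (7) was obtained without (H3). It shows that almost surely $A_n(\Phi(x)-\Phi(w))=\widehat F_n(x)-\widehat F_n(w)\to0$ for all $x\in C$. Also, $A_n$ is the identity on $W^\perp$, because each $\widehat f_j$ lies in $W$. Being contractions, the $A_n$ therefore converge to $Q^c$ at every point of $\mathcal H$, and uniformly on compact sets. Consequently

$$\widehat F_n(x)=\widehat F_n(w)+A_n(\Phi(x)-\Phi(w))\longrightarrow F(x)$$

uniformly on $\mathcal D$. ∎

## 5. DISCUSSION

In this proof each hypothesis has one task. Separation keeps the residual away from zero off the support. Continuity of the feature map turns a small mean square on the sample into a uniform bound on the support. The conditions on the filter make the number $\widehat b_n$ tend to zero.

The proof of Theorem 1 does without the null space of the covariance, the comparison of centered and non-centered projections, the operator Lipschitz inequality, the population decision function and the nearest neighbor lemma. It shares with [5] the strong law with a rate. That step disappears for the four standard filters, and Example 1 shows why a quantitative step is to be expected for general ones.

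Both bounds in Lemma 1 hold at each sample size. Turning them into Hausdorff rates requires lower bounds on $\rho$ and on the probability of small balls, which we have not pursued.

## APPENDIX: A STRONG LAW WITH A RATE

The following fact is classical, and we include the usual dyadic proof. It uses Doob's inequality [12]: a non-negative submartingale $(Y_n)$ satisfies $\mathbb E[\max_{n\le N}Y_n^2]\le4\,\mathbb E[Y_N^2]$.

**Lemma 3.** *Let $\xi_1,\xi_2,\dots$ be independent, identically distributed, bounded random vectors of mean zero in a separable Hilbert space. Then, almost surely,*

$$\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|=o\Big(\frac{\ln n}{\sqrt n}\Big). \tag{8}$$

*In particular, $\|\widehat T_n^c-T^c\|_\infty=o(\ln n/\sqrt n)$ almost surely.*

*Proof:* The sequence $Y_n=\|\xi_1+\dots+\xi_n\|$ is a submartingale with $\mathbb E[Y_n^2]=n\,\mathbb E\|\xi_1\|^2$. Doob's inequality gives

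$$\mathbb E\sum_{k\ge1}\frac{\max_{n\le2^k}Y_n^2}{2^kk^2}\le4\,\mathbb E\|\xi_1\|^2\sum_{k\ge1}\frac1{k^2}<\infty .$$

So the terms of the series on the left tend to zero almost surely. For $2^{k-1}<n\le2^k$ we have $2^kk^2\le2n(1+\log_2n)^2$, and (8) follows.

For the last claim, put $Z_i=\Phi(X_i)-\mu$ and $\overline Z_n=\frac1n\sum_{i=1}^nZ_i$. Then

$$\widehat T_n^c-T^c=\frac1n\sum_{i=1}^n(Z_i\otimes Z_i-T^c)-\overline Z_n\otimes\overline Z_n .$$

Apply (8) to the first term in the space of Hilbert–Schmidt operators. The second term has norm $\|\overline Z_n\|^2$, which is $o(\ln^2n/n)$ by (8) in $\mathcal H$. ∎
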